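# SECOND-ORDER CONDITIONS IN FINITELY MANY DIRECTIONS FOR $C^{1,1}$ VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

We consider finite-dimensional $C^{1,1}$ vector problems with an arbitrary constraint set and a pointed closed convex ordering cone with interior points. We characterize isolated minimizers of order two using only the first derivative at the point, an upper bound for the second-order Clarke subdifferential, and the values of the objective along finitely many geometric sequences. The metric entropy of the critical cone bounds the number of sequences, and for conic constraint sets this bound is optimal in the worst case, up to a constant factor. For the Pareto cone, and for general cones with data of a special form, we also determine exactly when lower bounds for Peano, Riemann, or other one-sided second derivatives in finitely many prescribed directions force optimality.

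## 1. $C^{1,1}$ vector functions and upper second-order bounds

Let $f:\mathbb R^m\to\mathbb R^n$ be of class $C^{1,1}$ at $x_0$, that is, differentiable near $x_0$ with a Lipschitz derivative. We write $A=\nabla f(x_0)$, and $L>0$ denotes a Lipschitz constant of $\nabla f$ near $x_0$. Norms are Euclidean or the induced operator norms. The second-order Clarke subdifferential is the compact set

$$\partial^2f(x_0)=\operatorname{conv}\{\lim f''(x_j): x_j\to x_0,\ f''(x_j)\text{ exists}\}.\tag{1.1}$$

Throughout, $C\subset\mathbb R^n$ is a pointed closed convex cone with nonempty interior, and $C^*$ is its positive dual cone. We fix a vector $e$ such that the closed unit ball centered at $e$ lies in $C$.

*Definition 1.1.* A homogeneous quadratic map $M:\mathbb R^m\to\mathbb R^n$ is an *upper bound* for $f$ at $x_0$ if

$$M(d)-H(d,d)\in C\qquad\text{for all } d\in\mathbb R^m,\ H\in\partial^2f(x_0).\tag{1.2}$$

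*Example 1.2.* Since $\|H(d,d)\|\le L\|d\|^2$, the map $M(d)=L\|d\|^2e$ is always an upper bound.

Guerraggio and Luc [9] expressed optimality conditions for vector problems through $\partial^2f(x_0)$. La Torre [13] replaced this set by the smaller Peano derivative and proved a sufficient condition for set-constrained problems [13, Theorem 4.8]. Ginchev, Guerraggio, and Rocca [7, 8] treated isolated minimizers of order two and discussed converse statements. The $C^{1,1}$ assumption was relaxed in [3, 10], the curvature of general constraints was taken into account in [4, 16], and sparsity constraints are studied in [11]. These sufficient conditions require second-order information on $f$ in every critical direction, and there is usually a continuum of such directions.

Our aim is to replace this requirement by finitely many directions, and to find out how many are needed. We obtain three results.

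(i) For any constraint set, $x_0$ is an isolated minimizer of order two if and only if a condition on $A$, on the bound of Example 1.2, and on the values of $f$ along finitely many sequences $x_0+2^{-j}v$ holds (Theorems 4.3 and 4.5). The hypotheses of [13, Theorem 4.8] imply this condition.

(ii) Let $\alpha\le L$ be a growth constant, let $\omega=\sqrt{\alpha/L}$, and let $\mathcal N(\omega)$ be the largest number of $\omega$-separated unit critical directions. Then $O(\mathcal N(\omega)/\omega)$ sequences, lying on $O(\mathcal N(\omega))$ rays, suffice. For every closed conic constraint set, every $A$ satisfying the first-order necessary condition, and small $\omega$, both orders are optimal in the worst case (Theorem 4.6).

(iii) Prescribe finitely many directions, an upper bound, and strict lower bounds for a second derivative in these directions. We give an explicit necessary and sufficient condition for these data to force optimality on an arbitrary constraint set (Theorem 4.7). It applies to every derivative defined by a bounded one-sided kernel with bounded support. It covers the Pareto cone, and general cones when the gaps between the upper and lower bounds are multiples of $e$.

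The all-direction case, Corollary 4.4, is known in substance and is included for comparison. Several tools are also borrowed. Convexification by a quadratic term is standard in global optimization [14]. Tests on the vertices of a partition are used for copositivity [5], and coverings of the sphere by finitely many directions are used in direct search [12]. Hiding a bump between sample points is the classical method for complexity lower bounds [15].

## 2. Generalized derivatives along rays

For $d\in\mathbb R^m$ and small $t>0$ put

$$P(t,d)=2\,\frac{f(x_0+td)-f(x_0)-tAd}{t^2}.\tag{2.1}$$

As in [13], the *Peano derivative* $f''_P(x_0;d)$ is the set of cluster points of $P(t,d)$ as $t\downarrow0$. Note that $\|P(t,d)\|\le L\|d\|^2$ and $P(t,sd)=s^2P(st,d)$ for $s>0$.

*Definition 2.1.* A *decomposition* $\theta$ of $d$ over a set $V\subset\mathbb R^m$ is a finite convex combination $d=\sum_i\theta_iv_i$ with $v_i\in V$. We set

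$$P(t,\theta)=\sum_i\theta_iP(t,v_i),\quad M(\theta)=\sum_i\theta_iM(v_i),\quad \sigma(\theta)=\sum_i\theta_i\|v_i-d\|^2.\tag{2.2}$$

*Definition 2.2.* A *kernel* is a bounded measurable function $k:(0,\infty)\to\mathbb R$ with bounded support and integral $1$. For $\varphi$ of class $C^{1,1}$ on an interval $[0,\delta)$ and small $t>0$, let

$$Q_k\varphi(t)=\int_0^\infty\varphi''(ts)k(s)\,ds.\tag{2.3}$$

The derivative $f''_k(x_0;d)$ is the set of cluster points of $Q_k\varphi(t)$ as $t\downarrow 0$, where $\varphi(t)=f(x_0+td)$. It is nonempty and compact.

By Taylor's formula, $k_P(s)=2(1-s)_+$ gives the Peano derivative. The kernel $k_R(s)=(2-s)_+-2(1-s)_+$ gives the Riemann quotient $t^{-2}(\varphi(2t)-2\varphi(t)+\varphi(0))$. More generally, let $z_i\ge0$, $\sum a_i=\sum a_iz_i=0$, and $\sum a_iz_i^2=2$. Then $k(s)=\sum a_i(z_i-s)_+$ gives the generalized Riemann quotient $t^{-2}\sum a_i\varphi(z_it)$ of Ash [1]. Implications between the existence of such derivatives are studied in [2, 6]. Here we need a sharp inequality between their upper limits.

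*Definition 2.3.* Write $k_u(s)=u^{-1}k(s/u)$ for $u>0$. The *constant of the kernel* $k$ is

$$\gamma(k)=\sup\Big\{\int k_Pg:\ g\in L^\infty(0,\infty),\ g\ge0,\ \int k_ug\le1\text{ for all }u>0\Big\}.\tag{2.4}$$

For a finite positive Borel measure $\nu$ on $(0,\infty)$, with mass $|\nu|$, we put $\nu*k=\int k_u\,d\nu(u)\in L^1(0,\infty)$.

## 3. Preliminary properties

**Lemma 3.1.** *If $t_j\downarrow0$ and $d_j\to d$, then*

$$2\,\frac{f(x_0+t_jd_j)-f(x_0)}{t_j^2}=\frac{2Ad_j}{t_j}+P(t_j,d)+o(1).\tag{3.1}$$

*If $\theta$ is a decomposition of $d$, then $\|P(t,\theta)-P(t,d)\|\le L\sigma(\theta)$ for small $t$.*

*Proof.* On a given ball and for small $t$, the derivative of $P(t,\cdot)$ is $v\mapsto 2(\nabla f(x_0+tv)-A)/t$. It vanishes at $0$ and is $2L$-Lipschitz. Hence $P(t_j,d_j)-P(t_j,d)\to0$, which is (3.1); compare [13, Theorem 3.7]. Next, expand $P(t,v_i)$ at $d$ to first order. The remainder is at most $L\|v_i-d\|^2$, and the linear terms cancel in the average. $\square$

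**Lemma 3.2.** *Let $M$ be an upper bound for $f$ at $x_0$. For $\lambda\in C^*$ and $\varepsilon>0$, the function*

$$h_{\lambda,\varepsilon}(x)=\big\langle\lambda,\tfrac12M(x)-f(x_0+x)+f(x_0)+Ax\big\rangle+\tfrac{\varepsilon}{2}\|x\|^2\tag{3.2}$$

*is convex near $0$. Moreover, for every decomposition $\theta$ of $d$, all cluster points as $t\downarrow0$ of the bounded function*

$$R(t)=P(t,d)-P(t,\theta)-M(d)+M(\theta)\tag{3.3}$$

*belong to $C$.*

*Proof.* By (1.1) and the boundedness of $f''$, the distance from $f''(x)$ to $\partial^2f(x_0)$ tends to $0$ as $x\to x_0$ through points where $f''$ exists. So the Hessian of $h_{\lambda,\varepsilon}$ is positive semidefinite almost everywhere near $0$, and convexity follows by mollification. For small $t$, the inequality $h_{\lambda,\varepsilon}(td)\le\sum\theta_ih_{\lambda,\varepsilon}(tv_i)$ reads $\langle\lambda,R(t)\rangle\ge-\varepsilon\sigma(\theta)$. Since $\lambda$ and $\varepsilon$ are arbitrary, each cluster point lies in $C^{**}=C$. $\square$

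**Lemma 3.3.** *For every kernel, $1\le\gamma(k)<\infty$, and $\gamma(k)$ is the least mass of a measure $\nu\ge0$ such that $\nu*k\ge k_P$ almost everywhere.*

*Proof.* Write $\gamma=\gamma(k)$. The choice $g=1$ gives $\gamma\ge1$. If $\nu*k\ge k_P$, Fubini's theorem gives $\gamma\le|\nu|$.

We first exhibit one such measure. Let $w(u)=\exp(-\varepsilon|\ln u|)$ and $d\nu=w(u)\,du/u$, where $0<\varepsilon\le1/2$. Then

$$s\,(\nu*k)(s)=\int k(z)w(s/z)\,dz\ge w(s)\Big(1-\int|k(z)|\big(\exp(\varepsilon|\ln z|)-1\big)dz\Big).\tag{3.4}$$

By dominated convergence, the right side is at least $w(s)/2$ when $\varepsilon$ is small. Since $sk_P(s)\le2w(s)$, we get $4\nu*k\ge k_P$. Thus $\gamma<\infty$.

Now consider the convex set $W=\{\nu*k-v: \nu\ge0,\ |\nu|\le\gamma,\ v\in L^1,\ v\ge0\}$, which contains $0$. Suppose that $k_P$ is not in its $L^1$ closure. Separation gives $g\in L^\infty$ and $\beta>0$ such that $\int qg\le\beta<\int k_Pg$ for all $q\in W$. Then $g\ge0$ and $\gamma\int k_ug\le\beta$ for all $u$. So $\gamma g/\beta$ is admissible in (2.4) and gives a value larger than $\gamma$, which is impossible.

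Hence $\nu_j*k-v_j\to k_P$ in $L^1$ for some $\nu_j,v_j$ as above. Along a subsequence, $\nu_j\to\nu$ weakly$^*$ in $C_0(0,\infty)^*$, with $\nu\ge0$ and $|\nu|\le\gamma$. If $\chi\ge0$ is continuous with compact support in $(0,\infty)$, then $u\mapsto\int k_u\chi$ belongs to $C_0(0,\infty)$. Therefore

$$\int(\nu*k)\chi=\lim_j\int(\nu_j*k)\chi\ge\int k_P\chi,$$

and $\nu*k\ge k_P$ almost everywhere. $\square$

**Theorem 3.4.** *Let $k$ be a kernel.*

(i) *If $\varphi$ is convex and of class $C^{1,1}$ on $[0,\delta)$, then*

$$\limsup_{t\downarrow0}Q_{k_P}\varphi(t)\le\gamma(k)\limsup_{t\downarrow0}Q_k\varphi(t).\tag{3.5}$$

(ii) *Let $\gamma'<\gamma(k)$ and $t_j\downarrow0$. There are a subsequence $(\tau_j)$ of $(t_j)$ and a convex $C^{1,1}$ function $\psi:\mathbb R\to\mathbb R$, vanishing on $(-\infty,0]$, such that*

$$\limsup_{t\downarrow0}Q_k\psi(t)\le1,\qquad\lim_{j}Q_{k_P}\psi(\tau_j)>\gamma'.\tag{3.6}$$

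*Proof.* (i) Extend $\varphi''$ by zero to a bounded function $g\ge0$ on $(0,\infty)$. The function $r(t)=\int k(s)g(ts)\,ds$ is bounded and equals $Q_k\varphi(t)$ for small $t$. For the optimal measure of Lemma 3.3 we have $Q_{k_P}\varphi(t)\le\int r(tu)\,d\nu(u)$. Fatou's lemma gives (3.5).

(ii) Choose $g$ admissible in (2.4) with $\int k_Pg>\gamma'$, and choose the subsequence so that $\ln(\tau_j/\tau_{j+1})\ge2j+1$. The functions

$$\chi_j(t)=\big(1-|\ln(t/\tau_j)|/j\big)_+$$

are positive on disjoint intervals. Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(0)=0$ and $\psi''(t)=\sum_j\chi_j(t)g(t/\tau_j)$ for $t>0$. This second derivative is bounded and nonnegative.

For any kernel $\ell$,

$$\Big|Q_\ell\psi(t)-\sum_j\chi_j(t)\int\ell(s)g(ts/\tau_j)\,ds\Big|\le\|g\|_\infty\int|\ell(s)|\sum_j|\chi_j(ts)-\chi_j(t)|\,ds.\tag{3.7}$$

The last sum has at most two nonzero terms, and each is at most $\min\{1,|\ln s|/j\}$. For fixed $s$, their indices tend to infinity as $t\downarrow0$. So the right side of (3.7) tends to $0$.

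For $\ell=k$, the sum on the left is at most $\sum_j\chi_j(t)\le1$. For $\ell=k_P$ and $t=\tau_j$, it equals $\int k_Pg$. $\square$

*Example 3.5.* Clearly $\gamma(k_P)=1$. Iterating the identity $k_P=\frac12(k_R)_{1/2}+\frac12(k_P)_{1/2}$ gives $k_P=\sum_{j\ge1}2^{-j}(k_R)_{2^{-j}}$. Hence $\gamma(k_R)=1$, in agreement with [13, Theorem 3.1].

If $k$ is convex and $\mu=\max_s sk(s)$, then $\gamma(k)=1/(2\mu)$. Indeed, $\nu*k\ge k_P$ implies $\mu|\nu|\ge\max_s sk_P(s)=1/2$. Conversely, at a maximum point $s_0$, a supporting line of $k$ is tangent to the hyperbola $\mu/s$. This gives $k\ge2\mu(k_P)_{2s_0}$, so a point mass $1/(2\mu)$ suffices. For instance, $k(s)=3(1-s)_+^2$ has constant $9/8$.

## 4. Set-constrained optimization problems

Let $X\subset\mathbb R^m$ be any set containing $x_0$, and consider the problem

$$\min_{x\in X}f(x)\tag{4.1}$$

with respect to the cone $C$.

*Definition 4.1.* The point $x_0$ is a *local weak minimum point* if $f(x)-f(x_0)\notin-\operatorname{int}C$ for all $x\in X$ near $x_0$. It is an *isolated minimizer of order two*, with constant $\alpha>0$, if

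$$\operatorname{dist}\big(f(x)-f(x_0),-C\big)\ge\alpha\|x-x_0\|^2\qquad\text{for all }x\in X\text{ near }x_0.\tag{4.2}$$

Such a minimizer is a local minimum point in the sense of [13], and in particular a weak one.

*Definition 4.2.* Let $T(X,x_0)$ be the contingent cone. The *critical cone* is $K=\{d\in T(X,x_0):Ad\in-C\}$. Consider all sequences such that

$$t_j\downarrow0,\qquad d_j\to d,\qquad x_0+t_jd_j\in X,\qquad c_j\in C.\tag{4.3}$$

We denote by $S(d)$ the set of limits of $2Ad_j/t_j+c_j$. Given an upper bound $M$ and a decomposition $\theta$ of $d$, we denote by $G(\theta)$ the set of limits of

$$\frac{2Ad_j}{t_j}+c_j+P(t_j,\theta)+M(d)-M(\theta)\tag{4.4}$$

along those sequences (4.3) in which each $t_j$ is an integer power of $2$.

The set $S(d)$ is modeled on the compound tangent sets of Penot [16]. It depends only on $X$, $x_0$, $C$, and $A$. If it is nonempty, multiplication by $t_j/2$ shows that $d\in K$. If $\theta$ is a decomposition over $V$, then $G(\theta)$ involves $f$ only through $f(x_0)$, $A$, $M$, and the values $f(x_0+2^{-j}v)$ with $v\in V$.

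**Theorem 4.3** (sufficient optimality condition). *Let $M$ be an upper bound for $f$ at $x_0$, and let $V\subset\mathbb R^m$. Suppose that every $d\in K$ with $1/2\le\|d\|\le1$ has a decomposition $\theta$ over $V$ such that*

$$0\notin G(\theta).\tag{4.5}$$

*Then $x_0$ is an isolated minimizer of order two.*

*Proof.* Otherwise there are $x_j\in X\setminus\{x_0\}$ with $x_j\to x_0$, and $c'_j\in C$, such that

$$f(x_j)-f(x_0)+c'_j=o(\|x_j-x_0\|^2).$$

Write $x_j=x_0+t_jd_j$, where $t_j$ is a power of $2$ and $1/2<\|d_j\|\le1$. Passing to a subsequence, we may assume that $t_j\downarrow0$, $d_j\to d$, and $P(t_j,d)$ converges. With $c_j=2c_j'/t_j^2$, formula (3.1) gives

$$\frac{2Ad_j}{t_j}+c_j+P(t_j,d)\to0.\tag{4.6}$$

Thus $S(d)\ne\emptyset$, so $d\in K$.

Let $\theta$ be the decomposition given by the hypothesis. By Lemma 3.2, along a further subsequence, $R(t_j)\to c\in C$. Substituting (3.3) into (4.6), we obtain

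$$\frac{2Ad_j}{t_j}+(c_j+c)+P(t_j,\theta)+M(d)-M(\theta)\to0.$$

Hence $0\in G(\theta)$, a contradiction. $\square$

**Corollary 4.4.** *If $0\notin f''_P(x_0;d)+S(d)$ for all $d\in K\setminus\{0\}$, then $x_0$ is an isolated minimizer of order two.*

*Proof.* Take $V=\mathbb R^m$ and the trivial decomposition $d=1\cdot d$. Since $P(t,d)$ is bounded, $G(\theta)\subset f''_P(x_0;d)+S(d)$. $\square$

This contains [13, Theorem 4.8]. Under the hypotheses of that theorem, each $d\in K\setminus\{0\}$ satisfies $f''_P(x_0;d)\subset\operatorname{int}C$, and $Av\notin-\operatorname{int}C$ for $v$ near $d$. If $p\in f''_P(x_0;d)$ and $-p\in S(d)$, then $2Ad_j/t_j=-p-c_j+o(1)$ lies in $-\operatorname{int}C$ for large $j$, which is excluded.

We now show that a finite set $V$ always suffices. Let $\mathcal N(\delta)$ be the largest number of unit vectors in $K$ with mutual distances at least $\delta$. A comparison of volumes gives

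$$\mathcal N(\delta)\le(2\kappa+1)^m\mathcal N(\kappa\delta)\qquad(\kappa\ge1).\tag{4.7}$$

**Theorem 4.5** (necessary optimality condition). *Let $x_0$ be an isolated minimizer of order two with constant $\alpha\le L$. Put $\omega=\sqrt{\alpha/L}$ and $M(d)=L\|d\|^2e$. Then the hypothesis of Theorem 4.3 holds for a set $V$ that has at most $c_1\mathcal N(\omega)/\omega$ points and lies on at most $c_1\mathcal N(\omega)$ rays from the origin. The constant $c_1$ depends only on $m$ and $\|e\|$, and $V$ depends only on $K$, $\omega$, and $\|e\|$.*

The restriction $\alpha\le L$ is harmless, since $\alpha$ can be decreased.

*Proof.* Put $\delta=\omega/\big(6\sqrt{m(1+\|e\|)}\big)$. Let $U$ be a $\delta$-separated set of $\mathcal N(\delta)$ unit vectors in $K$. Every unit vector in $K$ is within $\delta$ of $U$. Let $\Sigma=\{1,1-\delta,1-2\delta,\dots\}\cap[1/2,1]$, which has at most $1/\delta$ elements. With an orthonormal basis $w_1,\dots,w_m$, define

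$$V=\{s(u\pm3\delta\sqrt m\,w_i): s\in\Sigma,\ u\in U,\ 1\le i\le m\}.\tag{4.8}$$

This set lies on at most $2m\mathcal N(\delta)$ rays and has at most $2m\mathcal N(\delta)/\delta$ points. The stated bounds follow from (4.7).

Let $d\in K$ with $1/2\le\|d\|\le1$. Choose $u\in U$ within $\delta$ of $d/\|d\|$, and the least $s\in\Sigma$ with $s\ge\|d\|$. Then

$$\|d/s-u\|\le(s-\|d\|)/s+\delta\le3\delta.$$

The convex hull of the points $u\pm3\delta\sqrt m\,w_i$ contains the ball of radius $3\delta$ about $u$. So $d$ has a decomposition $\theta$ over the points $s(u\pm3\delta\sqrt m\,w_i)$, and

$$\sigma(\theta)\le\sum_i\theta_i\|v_i-su\|^2\le9m\delta^2.$$

Note also that $M(\theta)-M(d)=L\sigma(\theta)e$.

For any sequences (4.3), formulas (4.2) and (3.1) give

$$\liminf_j\Big\|\frac{2Ad_j}{t_j}+c_j+P(t_j,d)\Big\|\ge2\alpha\|d\|^2\ge\frac\alpha2.$$

By Lemma 3.1, every element of $G(\theta)$ therefore has norm at least $\alpha/2-9mL(1+\|e\|)\delta^2=\alpha/4$. $\square$

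The next theorem shows that, on conic constraint sets, no criterion using the same kind of information can manage with essentially fewer samples.

**Theorem 4.6** (optimality of the bounds). *Let $X$ be a closed cone and $x_0=0$. Let $A$ be a linear map such that $Ax\notin-\operatorname{int}C$ for all $x\in X$. Suppose that $\omega=\sqrt{\alpha/L}\le\big(8\sqrt{18\|e\|}\big)^{-1}$, and put*

$$f(x)=Ax+\alpha\|x\|^2e.$$

*Then $\nabla f$ is $L$-Lipschitz, and $0$ is an isolated minimizer of order two with constant $\alpha$.*

*There is $c_2>0$, depending only on $m$ and $\|e\|$, with the following property. Let $Z\subset\mathbb R^m$ lie on fewer than $c_2\mathcal N(\omega)$ rays from the origin, or have fewer than $c_2\mathcal N(\omega)/\omega$ points in each of infinitely many shells $\{2^{-j-1}<\|x\|\le2^{-j}\}$, $j\in\mathbb N$. Then there is a function $\tilde f$ such that $\nabla\tilde f$ is $L$-Lipschitz, $\nabla\tilde f(0)=A$, and $\tilde f=f$ on $Z\cup\{0\}$, but $0$ is not a local weak minimum point of $\tilde f$ on $X$.*

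*Proof.* Suppose that $x\in X$, $c\in C$, and $\|f(x)+c\|<\alpha\|x\|^2$. By the choice of $e$,

$$-Ax=c+\alpha\|x\|^2e-(f(x)+c)\in\operatorname{int}C,$$

which is excluded. This proves (4.2).

Put $\delta=\sqrt{18\|e\|}\,\omega\le1/8$, and let $U$ be a $4\delta$-separated set of $\mathcal N(4\delta)$ unit vectors in $K$. In the $j$th shell, consider the open balls $B(y,\delta\|y\|)$ with centers

$$y=2^{-j}su,\qquad u\in U,\quad s\in\{\tfrac58,\tfrac58+2\delta,\tfrac58+4\delta,\dots\}\cap[\tfrac58,\tfrac78].$$

These balls are disjoint and lie in the shell, and there are at least $\mathcal N(4\delta)/(8\delta)$ of them. If a ray with unit direction $v$ meets a ball associated with $u$, then $\|v-u\|<2\delta$. So each ray meets balls associated with at most one $u\in U$.

By (4.7), for a suitable $c_2$, either assumption on $Z$ leaves a ball $B(y_j,\delta\|y_j\|)$ disjoint from $Z$ in each of infinitely many shells. Define

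$$\tilde f(x)=f(x)-2\alpha\sum_j\|y_j\|^2\Big(1-\frac{\|x-y_j\|^2}{\delta^2\|y_j\|^2}\Big)_+^2\,e.\tag{4.9}$$

The gradient of $z\mapsto(1-\|z\|^2)_+^2$ is $8$-Lipschitz and vanishes outside the open unit ball. As the balls are disjoint, $\nabla\tilde f$ is Lipschitz with constant

$$(2\alpha+16\alpha/\delta^2)\|e\|\le 18\alpha\|e\|/\delta^2=L.$$

The same constant serves for $\nabla f$. Moreover, $\tilde f=f$ on $Z\cup\{0\}$, and $\tilde f(x)-f(x)=O(\|x\|^2)$. Finally, $y_j\in K\subset X$, $y_j\to0$, and $\tilde f(y_j)=Ay_j-\alpha\|y_j\|^2e\in-\operatorname{int}C$. $\square$

For example, let $X=\mathbb R^m$ and $C=\mathbb R^n_+$ with $m\ge n$. Let $A$ have rank $n-1$, with $A^T\lambda=0$ for a strictly positive $\lambda$. Then $K=\ker A$ has dimension $m-n+1$. The worst-case number of rays needed is thus of exact order $(L/\alpha)^{(m-n)/2}$.

We turn to the case in which the directions are prescribed. Write

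$$C=C_1\times\dots\times C_l,\qquad e=(e_1,\dots,e_l),\qquad[b]=(b_1e_1,\dots,b_le_l)\quad\text{for }b\in\mathbb R^l.$$

The choice $l=1$ is possible for every cone. For the Pareto cone we may take $l=n$, and then $[b]$ ranges over all of $\mathbb R^n$.

Fix $X$, $x_0$, a linear map $A$, a quadratic map $M$, a kernel $k$, nonzero directions $u_1,\dots,u_N$, and vectors $b_i=(b_{i1},\dots,b_{il})$ with positive entries. Let $\mathcal F$ be the class of all $f$ of class $C^{1,1}$ at $x_0$ that have $\nabla f(x_0)=A$, have $M$ as an upper bound, and satisfy

$$f''_k(x_0;u_i)\subset M(u_i)-[b_i]+\operatorname{int}C,\qquad i=1,\dots,N.\tag{4.10}$$

For $a=1,\dots,l$, consider the value of the linear program

$$\rho_a(d)=\min\Big\{\sum_is_i\sqrt{b_{ia}}:\ d=\sum_is_iu_i,\ s_i\ge0\Big\}.\tag{4.11}$$

It is the gauge of the polytope $\Pi_a=\operatorname{conv}\{0,u_1/\sqrt{b_{1a}},\dots,u_N/\sqrt{b_{Na}}\}$. It is positive for $d\neq0$, and equals $+\infty$ exactly outside the convex cone $D$ generated by the $u_i$. We write $\rho(d)^2=(\rho_1(d)^2,\dots,\rho_l(d)^2)$.

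**Theorem 4.7** (exact condition for prescribed directions). *The following statements are equivalent.*

(a) *For every $f\in\mathcal F$, the point $x_0$ is an isolated minimizer of order two.*

(b) *For every $f\in\mathcal F$, the point $x_0$ is a local weak minimum point.*

(c) *Every $d\ne0$ with $S(d)\ne\emptyset$ belongs to $D$ and satisfies*

$$\big(S(d)+M(d)-\gamma(k)[\rho(d)^2]\big)\cap(-\operatorname{int}C)=\emptyset.\tag{4.12}$$

*Proof.* Write $\gamma=\gamma(k)$. Clearly (a) implies (b).

Assume (c), and let $f\in\mathcal F$. The sets in (4.10) are compact, so there is $\kappa\in(0,1)$ such that $f''_k(x_0;u_i)\subset M(u_i)-\kappa[b_i]+C$ for all $i$. Fix $a$ and $\lambda\in C_a^*$ with $\langle\lambda,e_a\rangle=1$, and extend $\lambda$ by zero to the other factors. Apply Theorem 3.4(i) to $t\mapsto h_{\lambda,\varepsilon}(tu_i)$ and let $\varepsilon\downarrow0$. This gives

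$$\limsup_{t\downarrow0}\langle\lambda,M(u_i)-P(t,u_i)\rangle\le\kappa\gamma b_{ia}.\tag{4.13}$$

Let $d\in D\setminus\{0\}$, and let $(s_i)$ solve (4.11). Set

$$\theta_i=\frac{s_i\sqrt{b_{ia}}}{\rho_a(d)},\qquad v_i=\frac{\rho_a(d)}{\sqrt{b_{ia}}}\,u_i.$$

This is a decomposition of $d$. By homogeneity, (4.13) holds with $v_i$ in place of $u_i$ and with $\kappa\gamma\rho_a(d)^2$ on the right. Lemma 3.2 now yields

$$\langle\lambda,M(d)-p\rangle\le\kappa\gamma\rho_a(d)^2\qquad\text{for all }p\in f''_P(x_0;d).$$

As $a$ varies, these functionals $\lambda$ generate $C^*$. Hence

$$f''_P(x_0;d)\subset M(d)-\kappa\gamma[\rho(d)^2]+C\subset M(d)-\gamma[\rho(d)^2]+\operatorname{int}C.\tag{4.14}$$

Together with (c), this shows that $0\notin f''_P(x_0;d)+S(d)$ for every $d\ne0$. Corollary 4.4 gives (a).

Now suppose that (c) fails at $d\ne0$. Then there are $y\in S(d)$, a number $\gamma'\in(0,\gamma)$, and finite numbers $r_a\in(0,\rho_a(d))$ such that

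$$y+M(d)-\gamma'[r^2]\in-\operatorname{int}C,\qquad r^2=(r_1^2,\dots,r_l^2).\tag{4.15}$$

If $d\in D$, this follows because $\operatorname{int}C$ is open. If $d\notin D$, take all $r_a$ equal and large.

Since $d/r_a\notin\Pi_a$ and $0\in\Pi_a$, separation gives $\xi_a\in\mathbb R^m$ with

$$\langle\xi_a,d\rangle=r_a,\qquad\langle\xi_a,u_i\rangle<\sqrt{b_{ia}}\quad(i=1,\dots,N).\tag{4.16}$$

Let $t_j,d_j,c_j$ be sequences (4.3) that define $y$. Apply Theorem 3.4(ii) to $\gamma'$ and $(t_j)$, and pass to the resulting subsequence. Define

$$f(x_0+x)=Ax+\tfrac12M(x)-[h(x)],\qquad h_a(x)=r_a^2\,\psi\big(\langle\xi_a,x\rangle/r_a\big).\tag{4.17}$$

We check that $f\in\mathcal F$. Each $h_a$ is convex and $C^{1,1}$, with $h_a(0)=0$ and $\nabla h_a(0)=0$. So $\nabla f(x_0)=A$, and $M$ is an upper bound for $f$. Put $w=\langle\xi_a,u_i\rangle$. If $w\le0$, then $h_a$ vanishes on the ray through $u_i$. If $w>0$, the quotient (2.3) of $t\mapsto h_a(tu_i)$ equals $w^2Q_k\psi(tw/r_a)$, whose upper limit is at most $w^2<b_{ia}$. Thus (4.10) holds.

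On the other hand, $h_a(td)=r_a^2\psi(t)$ for every $a$. Formula (3.1) therefore gives

$$2\,\frac{f(x_0+t_jd_j)-f(x_0)}{t_j^2}+c_j=y+M(d)-Q_{k_P}\psi(t_j)\,[r^2]+o(1).$$

By (3.6) and (4.15), the right side lies in $-\operatorname{int}C$ for large $j$. Hence so does $f(x_0+t_jd_j)-f(x_0)$, and (b) fails. $\square$

**Corollary 4.8.** *Let $X=x_0+W$, where $W$ is a closed convex cone. Then* (a) *and* (b) *hold if and only if $K\subset D$ and, for every $d\in K\setminus\{0\}$, there is $\lambda\in C^*\setminus\{0\}$ such that*

$$\langle\lambda,Aw\rangle\ge0\quad\text{for all }w\in W,\qquad\langle\lambda,M(d)\rangle\ge\gamma(k)\,\langle\lambda,[\rho(d)^2]\rangle.\tag{4.18}$$

*Proof.* For $d\in K$ we have $AW+C\subset S(d)\subset\operatorname{cl}(AW+C)$. The second inclusion is immediate. For the first, given $w\in W$ and $c\in C$, take $d_j=d+t_jw/2$ and $c_j=c-2Ad/t_j$. So (4.12) says that the convex set $AW+C+M(d)-\gamma(k)[\rho(d)^2]$ misses $-\operatorname{int}C$. By separation, this is equivalent to (4.18). $\square$

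*Example 4.9.* Let $n=1$, $C=\mathbb R_+$, $X=\mathbb R^m$, $A=0$, and $M(d)=\Lambda\|d\|^2$ with $\Lambda>0$. Let $c<\Lambda$, and suppose that $f''_k(x_0;u_i)\subset(c,\infty)$ for unit vectors $u_1,\dots,u_N$. By Corollary 4.8, these data force a local minimum exactly when $\operatorname{conv}\{0,u_1,\dots,u_N\}$ contains the ball of radius $\sqrt{\gamma(k)(1-c/\Lambda)}$ about the origin. For the $2m$ signed coordinate directions, and for the $m+1$ vertices of a regular simplex, the exact conditions are, respectively,

$$c\ge\Lambda\Big(1-\frac1{\gamma(k)m}\Big),\qquad c\ge\Lambda\Big(1-\frac1{\gamma(k)m^2}\Big).\tag{4.19}$$

For instance, let $f(x)=\frac12\|x\|^2-\sum_i\varphi(x_i)$, where $\varphi(0)=\varphi'(0)=0$, and $\varphi''$ equals $2$ on $\bigcup_{j\ge1}[2^{-j},2^{-j}+4^{-j}]$ and $0$ elsewhere. Then $-I\in\partial^2f(0)$, so the sufficient condition based on the Clarke subdifferential [13, Corollary 4.9] fails. However, $M(d)=\|d\|^2$ is an upper bound. The union of intervals has density zero at the origin, so the Riemann derivative equals $1$ in each signed coordinate direction. By (4.19), these $2m$ derivatives and the upper bound already show that $0$ is an isolated minimizer of order two.
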